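# The Re-Introduction of Non-Vacuous Quantifiers from Hilbert's ε is Confluent Modulo ∃¬ = ¬∀ for First-Order Formulas, but Not in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate what happens when the explicit definitions of the quantifiers via Hilbert's ε are applied from right to left. We exclude vacuous quantifiers and identify ∃x.¬A with ¬∀x.A. The resulting folding relation terminates. We show that it is confluent on the formulas convertible with an ε-free formula: every order of folding returns that formula. On arbitrary formulas confluence fails, and the ε-translation of a formula of size O(n) can have triply exponentially many irreducible foldings. We give a necessary and sufficient condition for confluence in terms of the ε-translation. Finally, we show that convertibility of two arbitrary formulas is decidable in almost linear time on a random-access machine, although their ε-translations can be of doubly exponential size.

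## 1 Introduction

### 1.1 The Source of the Problem

Hilbert and Bernays [1939] remove quantifiers from proofs with the rules

$$\exists x.A\longrightarrow A\{x\mapsto\varepsilon x.A\},\qquad \forall x.A\longrightarrow A\{x\mapsto\varepsilon x.\neg A\}.$$

Wirth [2016] proved that the rewrite relation ⟶ generated by these rules is confluent and terminating. Every formula F therefore has a unique normal form $F^\varepsilon$, its *ε-translation*. Two formulas are *convertible* if they have the same ε-translation.

A definition is also used in the other direction, namely to abbreviate. This direction matters here because ε-translations are far too large to be read or stored. In Bourbaki's system [1970], for instance, quantifiers exist only as such abbreviations. This raises two questions:

- If we fold ε-terms back into quantifiers for as long as possible, does the result depend on the order of the steps?
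- Can we tell whether two formulas abbreviate the same ε-formula without writing it down?

### 1.2 Subject Matter

Two kinds of information are obviously lost in the elimination. A *vacuous* quantifier, whose variable is not free in its scope, leaves no trace. Moreover, ∃x.¬A and ¬∀x.A rewrite to the same formula. Accordingly, **we consider only formulas without vacuous quantifiers**, and we let ≈ be the least congruence with ∃x.¬A ≈ ¬∀x.A. We say that G *folds* to F in one step if F ≈ F′ ⟶ G′ ≈ G for some F′, G′. We regard folding as a relation on ≈-classes.

Our answers are the following.

1. If F is ε-free, every maximal folding sequence from a formula convertible with F ends in F, up to ≈ (Theorem 3.4).
2. In general, folding is confluent on the formulas with ε-translation N if and only if N avoids two explicit patterns (Theorem 3.7).
3. The ε-translation of a formula of size O(n) can have at least $2^{2^{2^{n-1}}}$ irreducible foldings (Theorem 3.8).
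4. Convertibility of arbitrary formulas of total size n is decidable in time O(nα(n)) on a random-access machine, where α is the inverse Ackermann function (Theorem 3.9).

### 1.3 Is Confluence Not Obvious?

One might expect that abbreviations can be restored in any order. For a counterexample, put

$$e(y):=\varepsilon x.(S\wedge R(x,y)),\qquad f:=\varepsilon y.R(e(y),y),\qquad K:=S\wedge R(e(f),f).$$

Both of the formulas

$$K_1:=\exists x.(S\wedge R(x,f)),\qquad K_2:=S\wedge\exists y.R(e(y),y)$$

rewrite to K in one step, and neither can be folded further.

Even for ε-free formulas, ≈ must be available between the steps. The translation of ∃z.∀x.¬R(z,x) folds to ¬∀z.R(z, εx.¬¬R(z,x)). From there we can continue only after replacing ¬∀z with ∃z.¬.

### 1.4 Alternative Proofs from Known Results?

Forward confluence can be related to the orthogonality of the two rules, cf. [Wirth, 2016, §1.4]. The reversed rules, however, overlap and are not left-linear. The injectivity of the translation on ε-free formulas up to ≈ may well be folklore. We know of no earlier treatment of items 1–4, and of no earlier polynomial bound for convertibility.

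Our overlap analysis uses the classical observation that an ε-term cannot occur in its own body. The nesting in K is the one that Bernays's elimination procedure excludes by choosing a term of maximal rank, cf. [Moser & Zach, 2006, Lemma 13]. Our links resemble those of Bourbaki's notation, and we track them in the usual manner of labelled rewriting.

Equality of λ-terms given as directed acyclic graphs can be tested in linear time [Condoluci et al., 2019]. This does not give a polynomial bound here, because even the depth of an ε-translation can be exponential [Wirth, 2016, §3.4]. From Grabmayer and Rochel [2014] we take the plan of reducing equality of unfoldings to equivalence of finite automata. Our automata, however, must identify a bound variable with its binder. Blaauwbroek et al. [2024, §1.3] point out that this identification equates too many terms. We repair it with the degree of ε-terms, a measure going back to Hilbert and Bernays.

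## 2 Background and Tools

### 2.1 Basic Notions and Notation

*Expressions* are the terms and formulas built from variables, function and predicate symbols, ¬, binary connectives, ε, and quantifiers. Formula variables count as predicate symbols. Unlike quantifiers, ε-binders may be vacuous.

Expressions are equal if they differ only in the names of bound variables, and substitution avoids capture. When speaking of subexpressions, we assume that all binders use distinct variables, different from the free ones. The size |E| is the number of nodes of E, and $E|_p$ is the subexpression at position p. We write p < q if q is strictly below p, and pw for the concatenation of positions.

Besides the *ordinary* quantifiers $Q_0:=\exists$ and $Q_1:=\forall$, we use auxiliary ones. For every ℓ ∈ ℕ we have the rule

$$Q_\ell x.A\longrightarrow A\{x\mapsto\varepsilon x.\neg^\ell A\}.$$

The translation commutes with all constructors other than quantifiers, and

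$$(Q_\ell x.A)^\varepsilon:=A^\varepsilon\{x\mapsto\varepsilon x.\neg^\ell A^\varepsilon\}.$$

By structural induction, the translation preserves the set of free variables, commutes with substitution, and is invariant under ⟶. Also $E\longrightarrow^*E^\varepsilon$.

The scope A of a quantifier has size at least 2. A step replaces a subformula of size |A|+1 with one of size at least 2|A|, and ≈ preserves size. **Thus folding terminates.**

We use three published results.

- A terminating and locally confluent relation is confluent [Newman, 1942].
- O(n) union and find operations on n elements take time O(nα(n)) [Tarjan, 1975].
- In a deterministic system with O(n) labelled states and transitions, one can decide in time O(nα(n)) whether two states yield the same labels along all paths [Hopcroft & Karp, 1971, with Tarjan's bound].

**Lemma 2.1** *If E and E′ are smaller than the term e, and E{x↦e} = E′{x↦e}, then E = E′.*

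**Proof of Lemma 2.1** The subterms of size |e| in E{x↦e} are exactly the substituted copies of e. Indeed, any other subterm lies properly inside a copy, properly contains a copy, or is an unchanged subterm of E. So E is recovered by replacing the subterms of size |e| with x. **Q.e.d. (Lemma 2.1)**

### 2.2 Flat Expressions

An expression is *flat* if no quantifier has a negation as its scope. Rewrite steps preserve flatness. Let $E^\flat$ result from E by exhaustively replacing $Q_\ell x.\neg A$ with $\neg Q_{\ell+1}x.A$.

A *prefix* is a maximal string of consecutive negations and quantifiers. In a flat expression it has the form

$$\neg^k\,Q_{\ell_1}x_1.\cdots Q_{\ell_m}x_m.$$

A flat expression is *admissible* if all its prefixes satisfy

- (A1) $\ell_i\le k+1$ for all i, and
- (A2) $\ell_j\le\ell_i+1$ for all i < j.

**Lemma 2.2** *The map ♭ induces a bijection from the ≈-classes of ordinary expressions onto the admissible flat expressions. If E ⟶ E′, then $E^\flat\longrightarrow E'^\flat$, and every step from $E^\flat$ arises in this way.*

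**Proof of Lemma 2.2** The map ♭ respects ≈ and changes only prefixes. In an ordinary prefix with k negations, let $j_i$ be the number of negations to the right of the i-th quantifier. Then $\ell_i=j_i$ for ∃, and $\ell_i=j_i+1$ for ∀. So the preimages of a flat prefix correspond to the sequences

$$k=j_0\ge j_1\ge\dots\ge j_m\ge0\quad\text{with}\quad j_i\in\{\ell_i-1,\ell_i\}\text{ for }i\ge1.$$

Each such sequence is bounded pointwise by $j_i^*:=\min(k,\ell_1,\dots,\ell_i)$. Hence one exists if and only if $j^*$ is one, which is what (A1) and (A2) say.

If $j\ne j^*$, take the least i with $j_i<j_i^*$. Then $j_i=\ell_i-1$ and $j_i<j_{i-1}$, so the i-th quantifier is a ∀ preceded by ¬. Replacing ¬∀ with ∃¬ raises $j_i$ by one. Thus all preimages are ≈-equivalent to the one given by $j^*$.

The quantifier occurrences of E and $E^\flat$ correspond bijectively, and ♭ commutes with substitution. Let $A^\flat=\neg^kA_0$, where $A_0$ is not a negation. Then

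$$(Q_jx.A)^\flat=\neg^kQ_{j+k}x.A_0\longrightarrow\neg^kA_0\{x\mapsto\varepsilon x.\neg^{j+k}A_0\}=(A\{x\mapsto\varepsilon x.\neg^jA\})^\flat.$$

Both sides have k leading negations, so ♭ treats a surrounding context alike on both sides. **Q.e.d. (Lemma 2.2)**

In particular, reducts of admissible expressions are admissible. Folding in the sense of §1.2 is simply the reverse of ⟶ on the admissible flat expressions.

### 2.3 Degrees Determine Bindings

The *degree* deg(M) of a closed quantifier-free expression M is the largest number of closed ε-terms met on a branch of M. For ε-terms this is the usual notion [Moser & Zach, 2006, Definition 8]. A closed ε-term has a larger degree than each of its proper closed subexpressions.

We turn the closed quantifier-free expressions into a deterministic transition system.

- If M = εx.A, its label is (ε, deg(M)), and its only successor is A{x↦M}.
- Otherwise its label is its head symbol, and its successors are its arguments, in order.

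Two expressions are *bisimilar* if they yield the same labels along all paths.

Now let E be any closed ordinary expression. Proceeding from outer to inner binders, we define a closed *witness* $W_x$ for each bound variable x, and we let θ replace variables with their witnesses. If x is bound by εx.A or ∃x.A, then $W_x:=(\varepsilon x.A^\varepsilon)\theta$. If x is bound by ∀x.A, then $W_x:=(\varepsilon x.\neg A^\varepsilon)\theta$. The *value* of a position p is $\mathrm{val}(p):=(E|_p)^\varepsilon\theta$.

**Theorem 2.3** *Bisimilar closed quantifier-free expressions are equal.*

**Proof of Theorem 2.3** Let M be closed and quantifier-free. For each position p of M, the path p leads from M to val(p) in the transition system. Call p an *ε-position* if $M|_p$ is an ε-term or a variable, and put δ(p) := deg(val(p)).

*Claim.* For ε-positions p < q, the position q carries the variable bound at p if and only if δ(q) = δ(p) and δ(r) > δ(p) for all ε-positions r with p < r < q.

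*Proof of the Claim.* If q carries this variable, then val(q) = val(p). Each val(r) is then an ε-term properly containing val(p).

Conversely, assume the conditions on δ. Some variable free in $M|_q$ is bound at a position r with p ≤ r < q. Otherwise val(q) would be a proper closed subterm of val(p), giving δ(q) < δ(p). Hence δ(q) ≥ δ(r) ≥ δ(p). The first inequality is strict unless $M|_q$ is that variable, and the second is strict unless r = p. *Q.e.d. (Claim)*

We can now reconstruct M from the labels, starting at the root. A label without ε gives the symbol at its position. For a label with ε, the Claim tells us whether the position carries a variable, and where this variable is bound. If it carries no variable, it carries an ε-binder. **Q.e.d. (Theorem 2.3)**

## 3 The Concrete Folding Relation

A non-vacuous flat ε-term can be written uniquely as $e=\varepsilon x.\neg^\ell A$, where A is not a negation. We call A its *kernel* and lv(e) := ℓ its *level*, and put

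$$Q(e):=Q_\ell x.A,\qquad I(e):=A\{x\mapsto e\}.$$

The expressions e, Q(e), and I(e) have the same free variables. On flat expressions, the rewrite rule reads Q(e) ⟶ I(e).

A *site* of a flat expression G is a pair (p,e) with $G|_p=I(e)$. To *fold* the site is to replace this occurrence with Q(e). The *links* of the site are the pairs (p,pw), where w is a position of x in A. A link (p,u) determines its site, because $e=G|_u$.

Two links (p,u) and (q,v) *cross* if p < q < u < v, or the same holds with their roles exchanged. Two sites cross if they have crossing links. The two sites of K used in §1.3 cross.

**Observation.** *If links of the sites (p,e) and (q,f) satisfy p < q < u < v, then no variable bound at a position r with p ≤ r < q is free in $G|_q$.*

Indeed, such a variable would be free in f. It would then occur at or below v, inside the copy of e at u, and the substitution of that copy would have captured it.

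### 3.1 Local Confluence

Foldings at incomparable positions commute. The remaining peaks are covered by the following lemma.

**Lemma 3.1** *Let (p,e) and (q,f) be different, non-crossing sites of a flat expression G. Assume p ≤ q, and |e| ≤ |f| if p = q. Let $G_1$ and $G_2$ be the results of folding them, and write $e=\varepsilon x.\neg^\ell A$ with kernel A. Then A has a site (w,f′) such that one of the following holds.*

1. *(q,f) is the occurrence of this site in one of the substituted copies of e.*
2. *q = pw and f = f′{x↦e}, and the links of (q,f) are those of (w,f′), shifted by p.*

*Let A′ result from folding (w,f′) in A, and let H result from G by putting $Q_\ell x.A'$ at p. Then H is flat, $H\longrightarrow G_1$, and $H\longrightarrow^*G_2$.*

**Proof of Lemma 3.1** We may assume that p is the root. Let X be the set of positions of x in A.

Suppose that q lies below an element of X. As I(f) is a formula and not a negation, it lies in the kernel of that copy of e. This is case 1.

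Otherwise q is a position of A. Put $D:=A|_q$, and write $f=\varepsilon y.\neg^mB$ with kernel B. Then

$$D\{x\mapsto e\}=B\{y\mapsto f\}.$$

Let Y be the set of lower ends of the links of (q,f). We show that there are no u ∈ X and v ∈ Y with u ≤ v.

- If u = v, then e = f. So I(e) and I(f) have the same size, and the two sites coincide.
- If u < v, then |f| < |e|, and hence p ≠ q. So p < q < u < v, and the sites cross.

Thus every v ∈ Y is a position of A outside X, and $(A|_v)\{x\mapsto e\}=f$. By Lemma 2.1, all these $A|_v$ are one term f′. It has the form $\varepsilon y.\neg^mB''$ with B″{x↦e} = B.

Let B′ result from D by replacing these occurrences of f′ with y. Then B′{x↦e} = B as well. Both B′ and B″ are smaller than e, so B′ = B″ by Lemma 2.1. Every free variable of f′ other than x is free in f, so none is bound within D. Hence D = B′{y↦f′} = I(f′). This is case 2.

As A′ is not a negation, H is flat. Clearly $H\longrightarrow G_1$. With $e':=\varepsilon x.\neg^\ell A'$, we also have H ⟶ A′{x↦e′} and e′ ⟶ e. In case 2, we rewrite all copies of e′ and obtain $A'\{x\mapsto e\}=G_2$. In case 1, we first rewrite to A{x↦e′}. Rewriting all copies of e′ except the one containing q then gives $G_2$. **Q.e.d. (Lemma 3.1)**

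Sites at the same position never cross, so they fall under case 2 with A = I(f′). Then x is free in f′. Hence **of two different sites at one position, the larger term is f′{x↦e} and properly contains the smaller term e.** In particular, their order by size survives substitution.

Next we transfer sites to the ε-translation. For a position p of a flat G, let $\bar p$ result from deleting in p all steps from a quantifier to its scope. By induction on p,

$$G^\varepsilon|_{\bar p}=(G|_p)^\varepsilon\sigma_p.$$

Here $\sigma_p$ is the identity at the root. On passing a quantified formula Q(e) at p with variable x, it is extended by $x\mapsto e^\varepsilon\sigma_p$.

If $G|_p$ is I(e) or Q(e), then $(\bar p,e^\varepsilon\sigma_p)$ is a site of $G^\varepsilon$ of level lv(e). We call it the *image* of the site or of the quantifier. A link (p,u) of a site yields the link $(\bar p,\bar u)$ of its image. For a position p of $G^\varepsilon$, let k(p) be the number of consecutive negations immediately above p.

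**Lemma 3.2**

1. *The images of crossing sites cross.*
2. *The images of the quantifiers of a prefix $\neg^kQ_{\ell_1}x_1.\cdots Q_{\ell_m}x_m$ lie at a single position p with k(p) = k. Their terms strictly increase in size from left to right.*

**Proof of Lemma 3.2** For item 1, let p < q < u < v. We have $\bar q<\bar u$ because the path from q to u passes a predicate symbol, and $\bar u<\bar v$ because u carries an ε. If $\bar p=\bar q$, the path from p to q passes only quantifiers. The variable of the last one is free in $G|_q$, contrary to the Observation.

For item 2, the statement on the position follows from the definition of $\bar p$. For i < j, the variable $x_i$ is free in the subformula starting with $Q_{\ell_j}x_j$. So the i-th term is a proper subterm of the j-th. **Q.e.d. (Lemma 3.2)**

### 3.2 Confluence for First-Order Formulas

The *width* wd(A) of a formula is the number of its atom occurrences outside terms. The width of an ε-term is that of its body. Width is invariant under substitution and translation. An ε-term s inside an ε-term t is *subordinate* to t if the variable bound by t is free in s.

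**Lemma 3.3** *If F is ε-free, no two sites of $F^\varepsilon$ cross.*

**Proof of Lemma 3.3**

*Claim.* Every ε-term in $F^\varepsilon$ is non-vacuous and has width at most wd(F). If s is subordinate to t in $F^\varepsilon$, then wd(s) ≤ wd(t).

*Proof of the Claim.* We use induction on F. Only $F=Q_\ell x.A$ needs an argument. The new term $e=\varepsilon x.\neg^\ell A^\varepsilon$ is non-vacuous and has width wd(F). All other ε-terms are copies or instances of ε-terms of $A^\varepsilon$. This proves the first statement, and also the second when t is a copy of e. Since substitution captures no variable, any other subordinate pair is a copy or an instance of a subordinate pair of $A^\varepsilon$. *Q.e.d. (Claim)*

Suppose that links of the sites (p,e) and (q,f) satisfy p < q < u < v. At the position corresponding to u, the kernel of f has an ε-term of which e is an instance. As u < v, this term is subordinate to f. Hence wd(e) ≤ wd(f).

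Let A be the kernel of e and x its variable. Let D be the proper subformula of A at the position corresponding to q. Then wd(D) = wd(f). Also, x is free in D because q < u.

Let g be the innermost ε-term of e containing this occurrence of D. It is either e itself or subordinate to e. Therefore

$$\mathrm{wd}(g)\le\mathrm{wd}(e)\le\mathrm{wd}(f)=\mathrm{wd}(D).$$

So the body of g consists of D, preceded by negations only. As A is not a negation and D ≠ A, we have g ≠ e. Thus g lies within A, and its variable is free in D because g is not vacuous. In I(e) this is a variable bound between p and q and free at q, contrary to the Observation. **Q.e.d. (Lemma 3.3)**

**Theorem 3.4** *Let F and G be convertible ordinary formulas without vacuous quantifiers, and let F be ε-free. Then $F\longrightarrow^*G'\approx G$ for some G′. Consequently, folding is confluent on the formulas convertible with F, and every maximal folding sequence from G ends in F, up to ≈.*

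**Proof of Theorem 3.4** Consider all flat formulas with translation $N:=F^\varepsilon$, admissible or not. By Lemmas 3.2(1) and 3.3, none of them has crossing sites. By Lemma 3.1 and Newman's Lemma, the folding of sites is confluent on them.

Both $F^\flat$ and $G^\flat$ are obtained from N by folding sites. As $F^\flat$ contains no ε, it has no site. Hence $F^\flat\longrightarrow^*G^\flat$, and Lemma 2.2 gives G′.

Thus every formula convertible with F folds to F, up to ≈, and F is irreducible. The remaining statements follow. **Q.e.d. (Theorem 3.4)**

**Corollary 3.5** *The following hold for ordinary formulas without vacuous quantifiers.*

1. *Convertible ε-free formulas are ≈-equivalent.*
2. *If F and G are convertible, F is ε-free, and neither contains ∀, then $F\longrightarrow^*G$.*
3. *In polynomial time one can decide whether G is convertible with an ε-free formula, and compute one if so.*

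**Proof of Corollary 3.5** Item 1 holds because every rewrite step produces an ε. For item 2, ♭ is injective on ∀-free formulas by the proof of Lemma 2.2, so G′ = G.

For item 3, fold sites of $G^\flat$ until a formula T without sites remains. This takes at most |G| steps, and a site can be found by trying all pairs of positions as links. If G is convertible with an ε-free F, the proof of Theorem 3.4 gives $T=F^\flat$. Conversely, if T is ε-free and admissible, Lemma 2.2 constructs such an F. **Q.e.d. (Corollary 3.5)**

### 3.3 Confluence in General

Call a site (p,e) of a quantifier-free formula *admissible* if lv(e) ≤ k(p)+1. This says exactly that folding this site alone gives an admissible formula.

To refute confluence we need to record where the quantifiers of a flat expression G end up in $G^\varepsilon$. We define a set μ(G) of pairs of positions of $G^\varepsilon$. If G does not start with a quantifier, μ(G) is the union of the sets of its immediate subexpressions, shifted to their positions.

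For $G=Q_\ell x.A$, let X be the set of positions of x in $A^\varepsilon$. Then μ(G) consists of

- the *new* pairs (root, u) for u ∈ X,
- the *main* pairs, which are those of μ(A), and
- the *copied* pairs, which are those of μ(A), shifted to the kernel of each substituted copy of $\varepsilon x.\neg^\ell A^\varepsilon$.

**Lemma 3.6**

1. *Every element of μ(G) is a link of a site of $G^\varepsilon$. If G is admissible, so is this site.*
2. *If G ⟶ G′, then μ(G′) ⊆ μ(G).*
3. *No two elements of μ(G) cross.*
4. *Put L(p) := {w | (p,pw) ∈ μ(G)}. Let (p,u) ∈ μ(G), and let r be the position of the kernel of the term at u. Then L(r) consists of those w ∈ L(p) for which the term at pw is larger than the term at u.*

**Proof of Lemma 3.6**

*Item 1.* New pairs are links, and links survive substitution and embedding into a context. Suppose that a link stems from the quantifier $Q_{\ell_j}$ of a prefix with k negations. The negations immediately above its upper end are either these k, or the $\ell_i$ negations put before a kernel by an earlier quantifier of the same prefix. So (A1) and (A2) make its site admissible.

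*Item 2.* By structural induction on E, the set μ(E{x↦t}) consists of μ(E) and a shifted copy of μ(t) at each position of x in $E^\varepsilon$. Thus μ(I(e)) consists of the main and the copied pairs of μ(Q(e)). Contexts preserve the inclusion, because I(e) and Q(e) have the same translation.

*Item 3.* We use induction on G; only the quantifier case needs an argument. Suppose that (p,u) and (q,v) are in μ(G) and p < q < u < v. The pair (q,v) is not new, since q is not the root. If it is a main pair, then u is an inner position of $A^\varepsilon$, so (p,u) is a main pair too. If it is a copied pair, then u lies strictly inside the same copy, so (p,u) belongs to that copy too. Both cases contradict the induction hypothesis.

*Item 4.* Again we use induction and consider $G=Q_\ell x.A$. Put $e:=\varepsilon x.\neg^\ell A^\varepsilon$, and let $L_0$ be the set L(root) computed for A. For G we then have $L(\mathrm{root})=X\cup L_0$. By item 1, the terms of $A^\varepsilon$ at the positions in $L_0$ are ε-terms with x free. So they become larger than e after substitution.

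For a new pair, $L(r)=L_0$, which proves the statement. For a copied pair nothing has changed. For a main pair, L(r) is unchanged, and so is the order by size of the old sites at p, by the remark after Lemma 3.1. The set L(p) changes only if p is the root. It then gains X, where the term is e, which is smaller than the term at u. **Q.e.d. (Lemma 3.6)**

**Theorem 3.7** *Let N be a quantifier-free formula. Folding modulo ≈ is confluent on the ordinary formulas without vacuous quantifiers whose translation is N if and only if both of the following hold.*

*(a) No two admissible sites of N cross.*

*(b) Whenever (p,e) is an admissible site of N and (p,f) is a site with |f| > |e|, the site (p,f) is admissible exactly if lv(f) ≤ lv(e)+1.*

**Proof of Theorem 3.7** By Lemma 2.2 we may work with admissible flat formulas.

*Necessity.* Confluence and termination give an admissible T that rewrites to every admissible formula with translation N. In particular, T rewrites to the result of folding any one admissible site of N. By Lemma 3.6(1,2), μ(T) is therefore exactly the set of links of admissible sites. Now (a) follows from Lemma 3.6(3).

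For (b), choose links (p,u) of (p,e) and (p,pw) of (p,f). Let r be the position of the kernel of the term at u. By Lemma 3.1, (r,rw) is a link of a site (r,f′) with lv(f′) = lv(f). By Lemma 3.6(4), either both of (p,pw) and (r,rw) are in μ(T), or neither is. So (p,f) is admissible exactly if (r,f′) is. As k(r) = lv(e), this is (b).

*Sufficiency.* Assume (a) and (b). By Lemma 3.2(2), a flat formula with translation N satisfies (A1) exactly if the images of its quantifiers are admissible. In that case (b) yields (A2). So (A1) alone implies admissibility.

Let $G_1$ and $G_2$ be admissible results of folding different sites (p,e) and (q,f) of an admissible G. The images of these sites are the images of the two new quantifiers, and hence admissible. By (a) and Lemma 3.2(1), the sites do not cross.

If p and q are incomparable, let H result from folding both sites. Otherwise order the sites as in Lemma 3.1 and take H from there. Then H rewrites to both $G_1$ and $G_2$. Since reducts of admissible formulas are admissible, it remains to check (A1) for H.

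The formula H results from $G_1$ by one folding, which does not change the number of negations in the prefix of any surviving quantifier. So only the additional quantifier matters. Its level is lv(f). Its prefix has as many negations as the prefix of the new quantifier of $G_2$, except possibly in case 1 of Lemma 3.1 when the path w passes only quantifiers.

In this exceptional case, (A1) for $G_2$ says lv(f) ≤ lv(e)+1. In H the additional quantifier stands behind $Q_\ell x$ in the same prefix, and the image of $Q_\ell x$ is admissible. By Lemma 3.2(2) and (b), the image of the additional quantifier is admissible as well.

Thus folding is locally confluent, and Newman's Lemma applies. **Q.e.d. (Theorem 3.7)**

The formula K violates (a). For a violation of (b), put f(x) := εy.¬¬R(x,y) and e := εx.R(x,f(x)). Then ¬¬R(e,f(e)) has the two irreducible foldings ¬¬∃x.R(x,f(x)) and ∃y.¬¬R(e,y).

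### 3.4 On the Number of Irreducible Foldings

**Theorem 3.8** *For n ≥ 1 let*

$$F_n:=\exists x_1.\cdots\exists x_n.\,(P(x_1)\wedge\dots\wedge P(x_n)\wedge K).$$

*Then $F_n^\varepsilon$ has at least $2^{2^{2^{n-1}}}$ irreducible foldings that differ modulo ≈. One of them has size $2^{2^{\Omega(n)}}$.*

**Proof of Theorem 3.8** Eliminate the quantifiers from the inside out. After j steps there are $c_j$ disjoint copies of K and $c_j$ occurrences of each remaining $x_i$, where $c_0=1$ and $c_{j+1}=c_j+c_j^2$. Hence $c_n\ge2^{2^{n-1}}$.

In $F_n^\varepsilon$, fold each copy of K to either $K_1$ or $K_2$, and then continue to an irreducible formula. Suppose that two different choices led to the same flat result T. By Lemma 3.6(2), μ(T) would contain the links of both sites of some copy of K. This contradicts Lemma 3.6(3). So there are at least $2^{c_n}$ results.

The size bound follows because there are only $2^{O(s\log s)}$ closed formulas of size at most s over this finite signature. **Q.e.d. (Theorem 3.8)**

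### 3.5 On the Cost of Deciding Convertibility

Neither direction of rewriting gives an efficient test for convertibility: forward normal forms are too large, and backward normal forms are not unique. Theorem 2.3 lets us avoid both.

**Theorem 3.9** *Convertibility of two ordinary formulas of total size n is decidable in time O(nα(n)) on a random-access machine. Here the formulas are given as syntax trees, with symbols and variables numbered by integers of magnitude O(n). They may contain arbitrary ε-terms and even vacuous quantifiers.*

**Proof of Theorem 3.9** In linear time we rename bound variables apart, delete vacuous quantifiers, and turn free variables into constants. This does not affect convertibility. We use the witnesses and values of §2.3 for both formulas.

*Claim 1.* Given the numbers $d(x):=\deg(W_x)$, convertibility is decidable in time O(nα(n)).

*Proof of Claim 1.* We introduce the following states.

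- Each position p carrying a function symbol, a predicate symbol, or a connective is a state, standing for val(p).
- Each bound variable x is a state, standing for $W_x$.
- Each ∀-bound variable x has a further state x′, standing for the negation of the value of its scope.

An occurrence of x or of a term εx.A is represented by the state x. A quantifier position has the same value as its scope and is represented by the same state.

The successors of a state p represent the children of p. The successor of x represents its scope, except that for ∀ we pass through x′ first. We label p with its symbol, x with (ε, d(x)), and x′ with ¬.

These labels and transitions agree with those of the expressions for which the states stand. There are O(n) states and transitions. By Theorem 2.3, the two translations are equal exactly if the states representing the two roots yield the same labels along all paths. The Hopcroft–Karp algorithm decides this. *Q.e.d. (Claim 1)*

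It remains to compute the degrees. Let $B_x$ be the subexpression starting with the binder of x. The *parent* π(x) is the free variable of $B_x$ with the innermost binder, or ⊥ if $B_x$ is closed. Every other free variable of $B_x$ is free in $B_{\pi(x)}$.

Put d(⊥) := 0 and c(p) := deg(val(p)), and write $c_y$ for c at the position of $B_y$. By the definitions,

$$c(p)=\begin{cases}d(x)&\text{if }p\text{ carries }x\text{ or }\varepsilon x,\\ \max(\{0\}\cup\{c(q)\mid q\text{ a child of }p\})&\text{otherwise.}\end{cases}\tag{D1}$$

*Claim 2.* For every bound variable x,

$$d(x)=1+\max\big(\{d(\pi(x))\}\cup\{c_y\mid y\text{ is bound in the scope of }x,\ \pi(y)=\pi(x)\}\big).\tag{D2}$$

*Proof of Claim 2.* Call y *loose in x* if y is bound in the scope of x and all free variables of $B_y$ are free in $B_x$. The value of $B_y$ is then a proper closed subexpression of $W_x$. So is $W_z$ for each z free in $B_x$. Every y in (D2) is loose in x, which proves "≥".

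For "≤", let θ′ be the restriction of θ to the free variables of $B_x$. We show the following for each subexpression C of the scope of x, by induction on C:

> Every closed ε-term occurring in $C^\varepsilon\theta'$ occurs in some $W_z$ with z free in $B_x$, or in the value of some $B_y$ with y loose in x.

This is immediate for variables, function and predicate symbols, and connectives, and also for $C=B_y$ with y loose in x.

Let $C=B_y$ with y not loose in x, and let D be the scope of y. Put $t:=\varepsilon y.\neg^jD^\varepsilon\theta'$, where j = 1 if y is bound by ∀, and j = 0 otherwise. Then t is not closed, and $C^\varepsilon\theta'$ is either t or $(D^\varepsilon\theta')\{y\mapsto t\}$. A closed subterm cannot contain one of these copies of t. It therefore already occurs in $D^\varepsilon\theta'$, and the induction hypothesis applies.

Consequently d(x) − 1 is at most the maximum of 0 and all these d(z) and $c_y$. If z ≠ π(x), then z is free in $B_{\pi(x)}$, so d(z) < d(π(x)). If y is loose in x and π(y) ≠ π(x), then y is loose in π(x), so $c_y<d(\pi(x))$. Only the numbers listed in (D2) remain. *Q.e.d. (Claim 2)*

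*Claim 3.* All numbers d(x) can be computed in time O(nα(n)).

*Proof of Claim 3.* To compute π, process the binders in postorder. For a variable x, walk up from each of its occurrences to its binder. Mark each unmarked position strictly below the binder on the way, and set π(y) := x if that position binds y. Positions already marked are skipped by a union–find structure that returns the nearest unmarked ancestor. Each position is marked at most once, so O(n) operations suffice. Variables that receive no parent get ⊥.

If y′ is bound in the scope of y and π(y′) = π(y), then $c_{y'}<d(y)\le c_y$. In (D2) we therefore need only those y for which x is the nearest enclosing binder with the same parent. One depth-first traversal, with a stack for each parent, finds these pairs. Each y belongs to at most one x, so the equations (D1) and (D2) now have total size O(n).

The equations are acyclic. Each unknown is the degree of an expression, and the unknowns on the right-hand side belong to subexpressions of it. In (D2) these subexpressions are proper, and (D1) alone admits no cycle. So the system can be evaluated in linear time. *Q.e.d. (Claim 3)*

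Claims 1 and 3 give the bound. **Q.e.d. (Theorem 3.9)**

## 4 Conclusion

For ε-free formulas, Theorem 3.4 supplies the converse of Wirth's theorem. Apart from vacuous quantifiers and the identification of ∃¬ with ¬∀, the quantifiers can be removed in any order and restored in any order. For formulas that already contain ε-terms, the order of restoration can matter, and Theorem 3.7 says exactly when it does.

This ambiguity is no obstacle to using quantifiers as mere abbreviations. By Theorem 3.9, a proof checker can compare two abbreviated formulas in almost linear time without expanding either.

Our criterion for confluence is stated on the ε-translation. We have not determined the complexity of testing it from an abbreviated formula, nor that of finding a shortest formula convertible with a given one.

## References

- L. Blaauwbroek, M. Olšák, H. Geuvers (2024). Hashing modulo context-sensitive α-equivalence. arXiv:2401.02948.
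- N. Bourbaki (1970). *Théorie des ensembles.* Hermann, Paris.
- A. Condoluci, B. Accattoli, C. Sacerdoti Coen (2019). Sharing equality is linear. arXiv:1907.06101.
- C. Grabmayer, J. Rochel (2014). Maximal sharing in the lambda calculus with letrec. arXiv:1401.1460.
- D. Hilbert, P. Bernays (1939). *Grundlagen der Mathematik*, Vol. II. Springer, Berlin.
- J. E. Hopcroft, R. M. Karp (1971). A linear algorithm for testing equivalence of finite automata. Technical Report 71-114, Cornell University.
- G. Moser, R. Zach (2006). The epsilon calculus and Herbrand complexity. *Studia Logica* 82, 133–155. arXiv:math/0510640.
- M. H. A. Newman (1942). On theories with a combinatorial definition of "equivalence". *Annals of Mathematics* 43, 223–243.
- R. E. Tarjan (1975). Efficiency of a good but not linear set union algorithm. *Journal of the ACM* 22, 215–225.
- C.-P. Wirth (2016). The explicit definition of quantifiers via Hilbert's ε is confluent and terminating. SEKI Report SR-2015-02. arXiv:1611.06389.
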